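# Multivariate $L^1$-deconvolution of distribution functions: short proofs, a counterexample, and a corrected minimax exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the minimax theorem of Scricciolo (2026) on recovering a distribution function in $L^1(\mathbb R^d)$ under ordinary smooth noise and anisotropic Nikol'skii regularity. Its lower bound has a proof of a few lines, with no condition on the noise. Its upper bound is false as stated: for $d\ge2$, every estimator has almost surely infinite loss at some smooth, compactly supported density. We give a short proof of a repaired upper bound, with the same kernel estimator, bandwidths and rate. It holds in every dimension when the loss carries an integrable weight, and in dimension one without a weight under a sufficient moment condition. For the weighted loss we also determine the minimax exponent. It agrees with the announced one exactly when at most one noise coordinate has decay exponent larger than $1/2$.

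## 1. Introduction

Consider a sample from the convolution model
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,$$
in $\mathbb R^d$. The $X_i$ have an unknown density $f$ and distribution function $F$, the $\varepsilon_i$ have a known density $f_\varepsilon$, and all these vectors are independent. In direction $j$, the density $f$ has Nikol'skii smoothness $\alpha_j>0$ and the characteristic function of the noise decays with exponent $\beta_j>0$. Put $b_j=\beta_j-\frac12$, and call $j$ *active* if $b_j>0$. Set
$$\tau=\sum_{j=1}^d\frac{(b_j)_+}{\alpha_j+1},\qquad \psi_n=n^{-1/(2+2\tau)},\qquad \ell_n=(\log n)^{\#\{j:\,b_j=0\}/2}.$$

The main result of Scricciolo (2026), hereafter [S26], is that $\psi_n$ is the minimax rate for estimating $F$ in $L^1(\mathbb R^d)$, up to logarithms. It consists of two statements.

- **(UB)** [S26, Theorem 4.3]. If signal and noise satisfy moment conditions of some order $s=2p>1$, a projected kernel estimator has risk $O(\psi_n\ell_n)$.
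- **(LB)** [S26, Theorem 5.1]. The minimax risk over the Nikol'skii class is at least a constant times $\psi_n$.

Our aim is a simpler proof. This cannot be achieved for the pair as it stands, because **(UB) is false for every $d\ge2$**. Two distribution functions with different marginals differ by a fixed amount on a set of infinite volume, and no estimator can find the marginals exactly. We prove the following instead.

(i) *The lower bound at full strength, and a counterexample.* Mixing a density with one of its translates proves (LB) and disproves (UB) for $d\ge2$. The minimax risk in (LB) is in fact infinite (Theorem 5.1).

(ii) *A short proof of the repaired upper bound.* The rate $\psi_n\ell_n$ holds for a weighted $L^1$-loss in every dimension, with no moment condition. For $d=1$ it holds for the unweighted loss if $s>2$, and with an extra tail term if $s\le2$ (Theorem 4.3).

(iii) *The minimax exponent of the repaired problem.* Let $\theta\ge0$ and $\zeta_n$ be defined by
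$$\theta=\sum_{j=1}^d\frac{(b_j-\theta)_+}{\alpha_j},\qquad \zeta_n=n^{-1/(2+2\theta)}.\tag{1}$$
The solution exists and is unique, since the right side is continuous, nonnegative and nonincreasing in $\theta$. The weighted minimax rate is $\zeta_n$, up to a logarithmic factor when some $b_j$ equals $\theta$ (Theorems 5.2 and 6.1). It equals $\psi_n$ if at most one coordinate is active, and is polynomially faster otherwise.

The simplification of the upper bound comes from writing the integrated deconvolution kernel as a unit step plus a remainder with an explicit Fourier transform. Plancherel's identity then controls the variance directly. This replaces the splitting into low and high frequencies, and the three resulting integrals, which [S26] handles by reference to Dedecker, Fischer and Michel (2015). The lower bounds need no distinction between the cases with and without active coordinates.

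The closest earlier work is that of Dedecker, Fischer and Michel (2015). In dimension one they introduced the projected estimator, and we borrow their combination of a weighted Cauchy–Schwarz inequality with Plancherel's identity. Smooth signals are treated by Rousseau and Scricciolo (2024). The threshold $\beta=1/2$ appears in Hall and Lahiri (2008) and in Dattner, Goldenshluger and Juditsky (2011), whose direct inversion of the empirical characteristic function is akin to our step decomposition. The effect of tails on the $L^1$-error is well understood without noise; see del Barrio, Giné and Matrán (1999) and Bobkov and Ledoux (2019).

The other tools are also classical. Theorem 5.2 uses Assouad's method (Tsybakov, 2009, Chapter 2) with a Fourier bound on the $\chi^2$-divergence in the manner of Fan (1991); Comte and Lacour (2013) give anisotropic versions for densities. The estimator of Section 6 is a hyperbolic cross truncation (Dũng, Temlyakov and Ullrich, 2018). Benhaddou, Pensky and Picard (2013) used that idea to obtain dimension-free rates in functional deconvolution. We do not know of an earlier occurrence of the exponent (1) for this problem.

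Sections 2 and 3 give the assumptions and the estimator. Sections 4 and 5 state the upper and lower bounds. Section 6 studies the exponent, and Section 7 draws the consequence for the $1$-Wasserstein distance. Deferred proofs are in the Supplement, which uses no result of [S26].

### 1.1. Notation

We write $\mathcal Fg(t)=\int e^{\mathrm itx}g(x)\,dx$, $g_h=h^{-1}g(\cdot/h)$ and $(\bigotimes_jg_j)(x)=\prod_jg_j(x_j)$. The norms $\|\cdot\|_p$ refer to Lebesgue measure, and $e_1,\dots,e_d$ is the standard basis. With the unit step $U=\mathbf 1_{[0,\infty)}$, we have $F=U^{\otimes d}*f$.

An estimator is a jointly measurable real function of the sample and of $x$. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters of the problem, but not on $n\ge2$, on $f$ or on bandwidths.

## 2. Assumptions on the noise, the signal and the loss

### 2.1. The noise

Let $\varphi_j$ be the characteristic function of the $j$th noise coordinate, and let $r_j=1/\varphi_j$. We use the conditions of [S26], with the same labels.

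- **(E1)** The coordinates of $\varepsilon_1$ are independent.
- **(E2.1)** $|\varphi_j(t)|\gtrsim(1+|t|)^{-\beta_j}$ for all $j$ and $t$.
- **(E2.2)** $|\varphi_j(t)|\lesssim(1+|t|)^{-\beta_j}$ for all $j$ and $t$.
- **(E3)** $r_j\in C^2(\mathbb R)$ and $|r_j'(t)|+|r_j''(t)|\lesssim(1+|t|)^{\beta_j}$ for all $j$ and $t$.

### 2.2. The signal density

Put $m_j=\lceil\alpha_j\rceil-1$. Let $[g]$ be the least constant $C$ such that, for all $j$ and $u\in\mathbb R$,
$$\|\partial_j^lg\|_1\le C\quad(1\le l\le m_j),\qquad \|\partial_j^{m_j}g(\cdot+ue_j)-\partial_j^{m_j}g\|_1\le C|u|^{\alpha_j-m_j},$$
with derivatives in the weak sense. This is a translation-invariant seminorm.

For $L\ge1$, the Nikol'skii class $\mathcal N$ consists of the densities with $[f]\le L$. It is the class $\mathcal N_1^d(\boldsymbol\alpha,L)$ of [S26]. That class is empty for $L<1$, because its definition also requires $\|f\|_1\le L$. For $s>1$ we write
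$$\mathcal N_{s,M}=\Big\{f\in\mathcal N:\ \int\prod_j(1\vee|x_j|^s)\,f(x)\,dx\le M\Big\}.$$

Two facts will serve to check membership. First, if $[g]<\infty$, then $[\lambda^{-d}g(\cdot/\lambda)]\to0$ as $\lambda\to\infty$. Second, for $h\in(0,1]^d$,
$$\|\partial_j^lg\|_1\le Ch_j^{-l}\ \text{ for all $j$ and }0\le l\le m_j+1\quad\Longrightarrow\quad[g]\le2C\max_jh_j^{-\alpha_j}.\tag{2}$$
Indeed, the increment of $\partial_j^{m_j}g$ has norm at most $2Ch_j^{-m_j}\min(1,|u|/h_j)\le 2Ch_j^{-\alpha_j}|u|^{\alpha_j-m_j}$.

### 2.3. The kernel and the weight

For each $j$, let $K_j$ be a real function such that $\mathcal FK_j$ is $C^2$ and supported in $[-1,1]$, and
$$\int(1+|z|)^{\alpha_j+1}|K_j(z)|\,dz<\infty,\qquad\int K_j=1,\qquad\int z^lK_j(z)\,dz=0\quad(1\le l\le m_j+1).$$
This covers the kernels in (UB). One choice valid for all $\alpha_j$ is a superkernel $\Gamma$, whose Fourier transform is real, even, smooth, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$.

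Fix a bounded probability density $w$ on $\mathbb R$ that is bounded away from zero on $[0,1]$, and put
$$\|g\|_w=\int_{\mathbb R^d}|g(x)|\prod_jw(x_j)\,dx.$$
A Cauchy weight gives a metric on all distribution functions. A uniform weight gives the $L^1$-loss on a cube.

## 3. The integrated deconvolution estimator

Assume (E1) and (E3). Let $Q_1,\dots,Q_d$ be real integrable functions on $\mathbb R$ with $\mathcal FQ_j\in C_c^2(\mathbb R)$. Define
$$G_j=U*\mathcal F^{-1}[r_j\,\mathcal FQ_j],\qquad T_n[Q_1,\dots,Q_d](x)=\frac1n\sum_{i=1}^n\prod_{j=1}^dG_j(x_j-Y_{i,j}).$$

**Proposition 3.1 (Mean and step decomposition).** *We have $\mathsf ET_n=\big(\bigotimes_j(U*Q_j)\big)*f$. Moreover, with $q_j=\int Q_j$,*
$$G_j=q_jU+R_j,\qquad R_j\in L^2(\mathbb R),\qquad \mathcal FR_j(t)=\frac{r_j(t)\,\mathcal FQ_j(t)-q_j}{-\mathrm it}.\tag{3}$$

The proof is in Section S1. The kernel estimator of [S26] is
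$$\widehat F_h=T_n[(K_1)_{h_1},\dots,(K_d)_{h_d}],\qquad h\in(0,1]^d.$$

For any estimator $\widehat F$, let $\widehat F^*$ be a distribution function that minimizes the distance to $\widehat F$ up to $O(n^{-1/2})$, in the norm used as the loss. Since $F$ competes in this minimization,
$$\|\widehat F^*-F\|\le2\|\widehat F-F\|+O(n^{-1/2}).\tag{4}$$
It therefore suffices to bound the risk before projection.

## 4. Risk upper bound for the kernel estimator

We treat the bias and the stochastic error separately. The proofs for this section are in Section S2.

**Proposition 4.1 (Bias).** *Let $f\in\mathcal N$, and let $N_1,\dots,N_d$ be bounded measurable functions on $\mathbb R$. Suppose that for some $i$ we have $\int(1+|u|)^{\alpha_i}|N_i(u)|\,du<\infty$ and $\int u^lN_i(u)\,du=0$ for $0\le l\le m_i$. Then*
$$\Big\|\Big(\bigotimes_jN_j\Big)*f\Big\|_w\lesssim\int|u|^{\alpha_i}|N_i(u)|\,du\ \prod_{j\ne i}\min(\|N_j\|_1,\|N_j\|_\infty).$$
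*For $d=1$ the bound also holds for $\|N_1*f\|_1$.*

**Proposition 4.2 (Stochastic error).** *Under (E1), (E2.1) and (E3),*
$$\mathsf E\|T_n-\mathsf ET_n\|_w\lesssim n^{-1/2}\prod_j(|q_j|+\|R_j\|_2).\tag{5}$$
*If $Q_j=(K_j)_h$ with $0<h\le1$, then*
$$\int(1+u^2)R_j(u)^2\,du\lesssim\sigma_j(h)^2:=1+\int_1^{1/h}t^{2b_j-1}\,dt.\tag{6}$$

**Theorem 4.3 (Repaired upper bound).** *Assume (E1), (E2.1) and (E3), and take $h_j\asymp\psi_n^{1/(\alpha_j+1)}$.*

*(a) For every $d\ge1$,*
$$\sup_{f\in\mathcal N}\mathsf E\|\widehat F_h^*-F\|_w\lesssim\psi_n\ell_n.$$

*(b) If $d=1$, $s>1$ and $\mathsf E|\varepsilon_1|^s<\infty$, then*
$$\sup_{f\in\mathcal N_{s,M}}\mathsf E\|\widehat F_h^*-F\|_1\lesssim\psi_n\ell_n+\delta_n(s),\qquad \delta_n(s)=\begin{cases}n^{-(1-1/s)},&s<2,\\ \sqrt{(\log n)/n},&s=2,\\ n^{-1/2},&s>2.\end{cases}$$

Part (b) proves (UB) for $d=1$ whenever $1-1/s\ge1/(2+2\tau)$, except that we lose a factor $\sqrt{\log n}$ when $s=2$ and $\beta_1<1/2$. For smaller $s$, Theorem 5.1(c) shows that (UB) cannot hold uniformly under a moment bound.

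## 5. Minimax lower bounds

By dilation, $\mathcal N$ contains a density $g\in C_c^\infty(\mathbb R^d)$. It then contains all the mixtures
$$f_{t,a}=(1-t)g+t\,g(\cdot-ae_1),\qquad0\le t<1,\quad a>0.$$
Each has compact support, so it satisfies every moment condition. Write $F_{t,a}$ for its distribution function. The proofs for this section are in Section S3.

**Theorem 5.1 (The unweighted loss).** *Let the noise distribution be arbitrary.*

*(a) For all $d$ and $n$, every estimator satisfies $\sup_{t,a}\mathsf E_{f_{t,a}}\|\widehat F_n-F_{t,a}\|_1=\infty$. In particular, (LB) holds.*

*(b) Let $d\ge2$, and let $(\widehat F_n)$ be any sequence of estimators. For all $t\in(0,1)$ outside a countable set, and for every $n$,*
$$\|\widehat F_n-F_{t,1}\|_1=\infty\quad\text{almost surely under }f_{t,1}.$$
*In particular, (UB) is false, even if its constant may depend on $f$.*

*(c) If $d=1$, $s>1$ and $M$ is large enough, then*
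$$\inf_{\widehat F_n}\sup_{f\in\mathcal N_{s,M}}\mathsf E\|\widehat F_n-F\|_1\gtrsim n^{-(1-1/s)}.$$

**Remark.** Two steps in Section S2 of [S26] account for the discrepancy. The bias proof writes an increment of $F$ along one axis as a line integral of the joint density, which is valid only for $d=1$. The variance proof subtracts $\mathbf 1\{Y_{1,j}<x_j\}$ from each integrated kernel inside a variance. These indicators are random, so the variance changes. For $d=1$, the omitted term is the empirical distribution function of the $Y_i$, which is the source of $\delta_n(s)$.

Part (a) reflects only the unboundedness of $\mathbb R^d$. The next bound measures the difficulty caused by the noise.

**Theorem 5.2 (Lower bound on a cube).** *Assume (E1), (E2.2) and (E3). If $1<s<3$ and $M$ is large enough, then*
$$\inf_{\widehat F_n}\sup_{f\in\mathcal N_{s,M}}\mathsf E\int_{[0,1]^d}|\widehat F_n-F|\gtrsim\zeta_n.$$
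*Consequently, the same bound holds for the loss $\|\cdot\|_w$ over $\mathcal N$.*

For $d=1$ we have $\zeta_n=\psi_n$. Under the combined assumptions of Theorems 4.3(b) and 5.2, the unweighted minimax rate over $\mathcal N_{s,M}$ is therefore $\psi_n\vee n^{-(1-1/s)}$, up to a factor $\sqrt{\log n}$.

## 6. The minimax exponent under the weighted loss

A distribution function is a primitive in every variable. An oscillation of $f$ in several directions at once is therefore damped once for each direction. The bias bound $\sum_jh_j^{\alpha_j+1}$ does not reflect this gain, but a sum over frequency blocks does.

Put $Q^{(0)}=\Gamma$ and $Q^{(l)}=\Gamma_{2^{-l}}-\Gamma_{2^{1-l}}$ for $l\ge1$. For $k\in\mathbb N_0^d$, write $|k|=\sum_jk_j$ and $\|k\|_\alpha=\max_j\alpha_jk_j$, and set
$$A_k=2^{-|k|-\|k\|_\alpha},\qquad B_k=n^{-1/2}\,2^{\sum_jb_jk_j}.$$
Up to constants, these bound the signal and the stochastic error in block $k$. We keep the blocks in which the signal bound is the larger:
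$$\widetilde F=\sum_{k:\,B_k\le A_k}T_n[Q^{(k_1)},\dots,Q^{(k_d)}].$$
The sum is finite, since $B_k/A_k\ge n^{-1/2}2^{|k|/2}$.

**Theorem 6.1 (Attainment of $\zeta_n$).** *Assume (E1), (E2.1) and (E3), and let $\nu=\#\{j:b_j=\theta\}$. Then*
$$\sup_{f\in\mathcal N}\mathsf E\|\widetilde F^*-F\|_w\lesssim\zeta_n(\log n)^\nu.$$
*If also (E2.2) holds and $\nu=0$, the minimax risk is of exact order $\zeta_n$.*

The proof, in Section S4, reuses the two propositions of Section 4.

**Proposition 6.2 (Comparison of exponents).** *We have $\theta\le\tau$, with equality if and only if at most one coordinate is active.*

*Proof.* If no coordinate is active, both numbers vanish. Otherwise $\theta>0$, and $\mathcal S=\{j:b_j>\theta\}$ is a nonempty set of active coordinates. The positive numbers $\theta_j=(b_j-\theta)/\alpha_j$, $j\in\mathcal S$, sum to $\theta$. Hence $b_j=\alpha_j\theta_j+\theta\ge(\alpha_j+1)\theta_j$, and
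$$\theta\le\sum_{j\in\mathcal S}\frac{b_j}{\alpha_j+1}\le\tau.$$
The first inequality is an equality exactly when $|\mathcal S|=1$. The second is an equality exactly when $\mathcal S$ contains every active coordinate. ∎

### 6.1. Example

If $\alpha_j=\alpha$ and $\beta_j=\beta>1/2$ for all $j$, then
$$\zeta_n=n^{-\frac{\alpha+d}{2\alpha+d(2\beta+1)}},\qquad\psi_n=n^{-\frac{\alpha+1}{2\alpha+2+d(2\beta-1)}}.$$
For Laplace noise with $d=2$ and $\alpha=1$, these are $n^{-1/4}$ and $n^{-1/5}$. As $d$ grows, the exponent of $\psi_n$ tends to zero, whereas $\zeta_n\le n^{-1/(2\beta+1)}$ in every dimension.

## 7. The $1$-Wasserstein rate for product densities

Theorem 8.2 of [S26] asserts that $\psi_n$ is also the minimax $W_1$-rate over product densities with Nikol'skii marginals and finite first moments. That class has no uniform moment bound, and the proof of Theorem 5.1(a), applied to one marginal, shows that its minimax risk is infinite. With a uniform bound, the worst coordinate determines the rate.

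**Corollary 7.1.** *Assume all four noise conditions and that some coordinate is active. Let $2<s<3$, let each noise coordinate have a finite moment of order $s$, and let $M$ be large enough. Consider the product laws whose $j$th marginal lies in the univariate class $\mathcal N_{s,M}$ of smoothness $\alpha_j$. Their minimax $W_1$-risk is of order*
$$n^{-1/(2+2\bar\tau)},\qquad\bar\tau=\max_j\frac{(b_j)_+}{\alpha_j+1}.$$

*Proof.* On the line, $W_1$ is the $L^1$-distance between distribution functions. For the upper bound, take the product of the marginal estimators, as in Section S5 of [S26]. A product coupling bounds its loss by the sum of the marginal losses, and Theorem 4.3(b) applies to each. Logarithms only accompany terms of order $n^{-1/2}$, so they are absorbed.

For the lower bound, $W_1$ dominates the distance between the $j$th marginals. Fix the other marginals. Their observations are then independent of coordinate $j$ and have a known law. The proof of Theorem 5.2 for $d=1$ bounds an average risk over a fixed finite family, so it applies conditionally on those observations. ∎

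We have not addressed adaptation to unknown smoothness, or the exact logarithmic factor when $\nu>0$.

## References

Benhaddou, R., Pensky, M. and Picard, D. (2013). Anisotropic de-noising in functional deconvolution model with dimension-free convergence rates. *Electron. J. Stat.* **7**. arXiv:1211.7114.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* **261**, no. 1259.

Comte, F. and Lacour, C. (2013). Anisotropic adaptive kernel deconvolution. *Ann. Inst. Henri Poincaré Probab. Stat.* **49** 569–609.

Dattner, I., Goldenshluger, A. and Juditsky, A. (2011). On deconvolution of distribution functions. *Ann. Statist.* **39** 2477–2501.

Dedecker, J., Fischer, A. and Michel, B. (2015). Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. *Electron. J. Stat.* **9** 234–265.

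del Barrio, E., Giné, E. and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27** 1009–1071.

Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation.* Birkhäuser. arXiv:1601.03978.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

Hall, P. and Lahiri, S. N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. *Ann. Statist.* **36** 2110–2134.

Rousseau, J. and Scricciolo, C. (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. *Ann. Statist.* **52** 1691–1715.

Scricciolo, C. (2026). Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a $1$-Wasserstein equivalence. arXiv:2610.11760.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

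---

# Supplement

## S1. Proof of the mean formula and the step decomposition

*Proof of Proposition 3.1.* The function $r_j\mathcal FQ_j$ is Hermitian and belongs to $C_c^2$. Its inverse transform $\widetilde Q_j$ is therefore real and $O((1+x^2)^{-1})$, with integral $q_j$. Taking Fourier transforms shows that the convolution of $\widetilde Q_j$ with the law of $\varepsilon_{1,j}$ is $Q_j$. Thus $\mathsf EG_j(x-\varepsilon_{1,j})=(U*Q_j)(x)$. Conditioning on $X_1$ and using (E1) gives the mean.

The function $R_j=G_j-q_jU$ tends to zero at $\pm\infty$. Its distributional derivative is $\widetilde Q_j$ minus a point mass $q_j$ at zero. The quotient in (3) lies in $L^2$, and its inverse transform has the same derivative. The two functions thus differ by a constant. This constant is zero, because one function vanishes at infinity and the other is in $L^2$. ∎

## S2. Proofs for the upper bound

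*Proof of Proposition 4.1.* Taylor's formula with integral remainder, or the definition of $[f]$ when $m_i=0$, gives
$$\Big\|f(\cdot-ue_i)-\sum_{l=0}^{m_i}\frac{(-u)^l}{l!}\,\partial_i^lf\Big\|_1\le L|u|^{\alpha_i}.$$
The polynomial integrates to zero against $N_i$. Hence $g=\int N_i(u)f(\cdot-ue_i)\,du$ satisfies $\|g\|_1\le L\int|u|^{\alpha_i}|N_i(u)|\,du$. This is the unweighted claim for $d=1$.

Now convolve $g$ with the remaining $N_j$, each in its own variable. By Fubini's theorem, the weighted norm of the result is at most
$$\|w\|_\infty\,\|g\|_1\prod_{j\ne i}\sup_y\int|N_j(x-y)|\,w(x)\,dx.$$
Each supremum is bounded both by $\|w\|_\infty\|N_j\|_1$ and by $\|N_j\|_\infty$. ∎

*Proof of Proposition 4.2.* By the Cauchy–Schwarz inequality,
$$\big(\mathsf E\|T_n-\mathsf ET_n\|_w\big)^2\le\int\operatorname{Var}T_n(x)\prod_jw(x_j)\,dx\le\frac1n\,\mathsf E\prod_j\int G_j(x-Y_{1,j})^2w(x)\,dx.$$
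By (3), the $j$th factor is at most $2q_j^2+2\|w\|_\infty\|R_j\|_2^2$. This proves (5).

For (6), put $a(t)=r_j(t)\,\mathcal FK_j(ht)$. Then $a(0)=1$ and
$$|a^{(l)}(t)|\lesssim(1+|t|)^{\beta_j}\,\mathbf 1\{|t|\le1/h\},\qquad l=0,1,2.$$
Since $\mathcal FR_j(t)=\mathrm i\int_0^1a'(vt)\,dv$, both $\mathcal FR_j$ and its derivative are $O(1)$ on $[-1,1]$. For $|t|>1$, formula (3) shows that both are
$$O\big(|t|^{-1}+|t|^{\beta_j-1}\mathbf 1\{|t|\le1/h\}\big).$$
Plancherel's identity gives (6). ∎

*Proof of Theorem 4.3.* Put $V_j=U*K_j-U$. This bounded function equals $-\int_u^\infty K_j$ for $u\ge0$ and $\int_{-\infty}^uK_j$ for $u<0$. By Fubini's theorem,
$$\int(1+|u|)^{\alpha_j}|V_j(u)|\,du<\infty,\qquad\int u^lV_j(u)\,du=-\frac1{l+1}\int z^{l+1}K_j(z)\,dz=0\quad(0\le l\le m_j).\tag{7}$$
We have $U*(K_j)_{h_j}=U+V_j(\cdot/h_j)$. Replacing one factor at a time in Proposition 3.1 gives
$$\mathsf E\widehat F_h-F=\sum_{i=1}^d\Big(\bigotimes_{j<i}\big(U+V_j(\cdot/h_j)\big)\otimes V_i(\cdot/h_i)\otimes U^{\otimes(d-i)}\Big)*f.$$
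Propositions 4.1 and 4.2 now yield
$$\|\mathsf E\widehat F_h-F\|_w\lesssim\sum_jh_j^{\alpha_j+1},\qquad\mathsf E\|\widehat F_h-\mathsf E\widehat F_h\|_w\lesssim n^{-1/2}\prod_j\sigma_j(h_j).\tag{8}$$
For the stated bandwidths, the first bound is $O(\psi_n)$ and the second is $O(n^{-1/2}\psi_n^{-\tau}\ell_n)=O(\psi_n\ell_n)$. With (4), this proves (a).

Now let $d=1$, and drop the index $j$. The bias bound also holds in $\|\cdot\|_1$. By (3),
$$\widehat F_h=\mathbb F_n+\frac1n\sum_iR(\cdot-Y_i),$$
where $\mathbb F_n$ is the empirical distribution function of the $Y_i$. We bound the expected $L^1$-deviation of each term from its mean, using $\mathsf E|Y_1|^s\lesssim1$.

For the second term, put $\gamma=s\wedge2>1$. The function $(1+|x|)^{-\gamma}$ is integrable, and $1+|x|\le(1+|Y_1|)(1+|x-Y_1|)$. By the Cauchy–Schwarz inequality and (6), the deviation is at most
$$n^{-1/2}\int\sqrt{\mathsf ER(x-Y_1)^2}\,dx\lesssim n^{-1/2}\Big(\mathsf E(1+|Y_1|)^\gamma\int(1+|u|)^\gamma R(u)^2\,du\Big)^{1/2}\lesssim\psi_n\ell_n.$$

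For the first term, put $\pi(x)=\mathsf P(|Y_1|\ge|x|)$. Then
$$\mathsf E|\mathbb F_n(x)-\mathsf E\mathbb F_n(x)|\le\min\big(2\pi(x),\sqrt{\pi(x)/n}\big),\qquad\int(1+|x|)^{s-1}\pi(x)\,dx\lesssim1.$$
Use the first entry of the minimum for $|x|>n^{1/s}$. Elsewhere use the second, with the Cauchy–Schwarz inequality. The deviation is at most a constant times
$$n^{-(1-1/s)}+n^{-1/2}\Big(\int_0^{n^{1/s}}(1+x)^{1-s}\,dx\Big)^{1/2}\lesssim\delta_n(s).$$
With (4), this proves (b). ∎

## S3. Proofs for the lower bounds

*Proof of Theorem 5.1.* Let $Z$ have density $g$. The difference $F_{t,a}(x)-F_{t',a}(x)$ is $t'-t$ times the probability that $x$ lies in $[Z_1,Z_1+a)\times\prod_{j\ge2}[Z_j,\infty)$. Integrating over $x$ gives, for $t\ne t'$,
$$\|F_{t,a}-F_{t',a}\|_1=\begin{cases}|t-t'|\,a,&d=1,\\ \infty,&d\ge2.\end{cases}\tag{9}$$
Let $\mathsf P_{t,a}$ be the law of the sample. Since $f_{t,a}\ge(1-t)f_{0,a}$, we have $\mathsf P_{t,a}\ge(1-t)^n\mathsf P_{0,a}$. The triangle inequality then gives
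$$\mathsf E_{0,a}\|\widehat F_n-F_{0,a}\|_1+\mathsf E_{t,a}\|\widehat F_n-F_{t,a}\|_1\ge(1-t)^n\,ta.$$
For (a), take $t=1/2$ and let $a\to\infty$. For (c), take $t=1/(2n)$ and $a=n^{1/s}$. Then $(1-t)^n\ge1/2$, and the moments of order $s$ stay bounded because $ta^s=1/2$.

For (b), fix $n$. By (9), the events $\Omega_t=\{\|\widehat F_n-F_{t,1}\|_1<\infty\}$, $0<t<1$, are pairwise disjoint. So only countably many have positive $\mathsf P_{1/2,1}$-probability. Since $\mathsf P_{t,1}\le2^n\mathsf P_{1/2,1}$, we get $\mathsf P_{t,1}(\Omega_t)=0$ for every other $t$. The union over $n$ of the exceptional sets is countable. ∎

*Proof of Theorem 5.2.*

*Scales.* Let $\mathcal S=\{j:b_j>\theta\}$, which may be empty. Put $\kappa=1+\sum_{j\in\mathcal S}1/\alpha_j$ and $\eta=\zeta_n^{1/\kappa}$. Take $h_j=1/\lfloor\eta^{-1/\alpha_j}\rfloor$ for $j\in\mathcal S$, and $h_j=1$ otherwise. Equation (1) says that $\sum_{j\in\mathcal S}b_j/\alpha_j=\theta\kappa$. Therefore
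$$\eta\max_jh_j^{-\alpha_j}\le1,\qquad\eta\prod_jh_j\asymp\zeta_n,\qquad\eta^2\prod_jh_j^{2\beta_j+1}\asymp\zeta_n^{2+2\theta}=\frac1n.\tag{10}$$

*Test densities.* Let $f_0$ be the density proportional to $\prod_j(1+(x_j/\lambda)^4)^{-1}$, with $\lambda$ fixed so large that $[f_0]\le1/2$. Fix a nonzero real $\Phi\in C_c^\infty((0,1))$ and an integer $J\ge2+\max_j\beta_j$, and put $H=\Phi^{(J)}$.

Partition $[0,1]^d$ into boxes with side lengths $h_j$, indexed by their lower corners $z$. For $\omega_z\in\{0,1\}$, define
$$f_\omega(x)=f_0(x)+c\eta\sum_z\omega_z\prod_jH\Big(\frac{x_j-z_j}{h_j}\Big).$$
The summands have integral zero and disjoint supports in $[0,1]^d$. By (2) and (10), $[f_\omega-f_0]\lesssim c$. For a small constant $c>0$ we thus have $[f_\omega]\le1$ and $|f_\omega-f_0|\le f_0/2$. Since $s<3$, all $f_\omega$ lie in $\mathcal N_{s,M}$ for a fixed large $M$.

*The $\chi^2$-divergence.* We have $\varphi_j'=-r_j'\varphi_j^2$ and $\varphi_j''=-r_j''\varphi_j^2+2(r_j')^2\varphi_j^3$. So (E2.2) and (E3) give $|\varphi_j^{(l)}(t)|\lesssim|t|^{-\beta_j}$ for $l\le2$.

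Let $u_j$ be the convolution of $H(\cdot/h_j)$ with the law of $\varepsilon_{1,j}$. Its Fourier transform is $h_j\,\mathcal FH(h_jt)\,\varphi_j(t)$. By Plancherel's identity,
$$\int(1+y^4)u_j(y)^2\,dy\lesssim h_j^{2\beta_j+1}\sum_{l=0}^2\int|(\mathcal FH)^{(l)}(t)|^2|t|^{-2\beta_j}\,dt\lesssim h_j^{2\beta_j+1}.$$
The integrals converge because $\mathcal FH$ is a Schwartz function vanishing to order at least $J$ at zero.

The inequality $1+(y-v)^4\le8(1+y^4)(1+v^4)$ and the bound $f_\omega\ge f_0/2$ give
$$(f_\omega*f_\varepsilon)(y)\gtrsim\prod_j(1+y_j^4)^{-1}.$$
If $\omega$ and $\omega'$ differ only at $z$, then (E1) and (10) yield
$$\chi^2(f_{\omega'}*f_\varepsilon\,\|\,f_\omega*f_\varepsilon)\lesssim c^2\eta^2\prod_j\int(1+y^4)\,u_j(y-z_j)^2\,dy\lesssim\frac{c^2}n.$$
Choose $c$ so that this divergence is at most $1/(2n)$. The two laws of the sample then have $\chi^2$-divergence at most $e^{1/2}-1<1$, and hence total variation distance at most $1/2$.

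*Separation.* The primitive of the summand indexed by $z$ is $\prod_jh_j\Phi^{(J-1)}((x_j-z_j)/h_j)$, which is supported in box $z$. On that box, $F_\omega$ and $F_{\omega'}$ are therefore at $L^1$-distance $\Delta\asymp\eta\prod_jh_j^2$.

Integrate the triangle inequality against the minimum of the two sample laws, which has mass at least $1/2$. The two risks on box $z$ then sum to at least $\Delta/2$. Average over $\omega$, and sum over the $\prod_jh_j^{-1}$ boxes. By (10), the average risk is at least $\frac14\Delta\prod_jh_j^{-1}\asymp\zeta_n$. ∎

## S4. Proof for the minimax exponent

*Proof of Theorem 6.1.*

*One block.* Write $\widehat D_k=T_n[Q^{(k_1)},\dots,Q^{(k_d)}]$, $D_k=\mathsf E\widehat D_k$ and $V=U*\Gamma-U$. The function $U*Q^{(0)}$ is bounded. For $l\ge1$,
$$U*Q^{(l)}=V(2^l\,\cdot)-V(2^{l-1}\,\cdot).$$
By (7), all moments of this function vanish. Its absolute moment of any fixed order $\gamma\ge0$ is $O(2^{-l(\gamma+1)})$. For $k\ne0$, apply Proposition 4.1 with an index $i$ such that $\alpha_ik_i=\|k\|_\alpha$. This gives $\|D_k\|_w\lesssim A_k$, a bound that is immediate for $k=0$.

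For $l\ge1$, the function $Q^{(l)}$ has integral zero and its Fourier transform is supported in $2^{l-2}\le|t|\le2^l$. By (3), its remainder satisfies $\|R_j\|_2\lesssim2^{lb_j}$. Hence (5) gives $\mathsf E\|\widehat D_k-D_k\|_w\lesssim B_k$.

The sum of $D_k$ over $\{0,\dots,l\}^d$ telescopes to the mean of the kernel estimator with kernel $\Gamma$ and all bandwidths $2^{-l}$. By (8), it tends to $F$. Thus $F=\sum_kD_k$, with absolute convergence in $\|\cdot\|_w$, and
$$\mathsf E\|\widetilde F-F\|_w\lesssim\sum_k\min(A_k,B_k).$$

*Summation.* Since $A_k\le2^{-|k|}$, the indices with some $k_j>\log_2n$ contribute $O(1/n)$, and we discard them. If $\theta=0$, then all $b_j\le0$, and the remaining $B_k$ sum to $O(n^{-1/2}(\log n)^\nu)$, as required.

Suppose that $\theta>0$, so that $\mathcal S=\{j:b_j>\theta\}$ is nonempty. Define
$$v(k)=\log_2\frac{B_k}{A_k}=\|k\|_\alpha+\sum_j(b_j+1)k_j-\tfrac12\log_2n,$$
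$$\Lambda(k)=\sum_{j\in\mathcal S}\frac{b_j-\theta}{\alpha_j}\big(\|k\|_\alpha-\alpha_jk_j\big)+\sum_{j\notin\mathcal S}(\theta-b_j)k_j.$$
Every term of $\Lambda(k)$ is nonnegative, and (1) gives $B_kA_k^\theta=n^{-1/2}2^{-\Lambda(k)}$. Also $A_k^{1+\theta}=B_kA_k^\theta\,2^{-v(k)}$ and $B_k^{1+\theta}=B_kA_k^\theta\,2^{\theta v(k)}$. With $c=(1\wedge\theta)/(1+\theta)$, it follows that
$$\min(A_k,B_k)\le\zeta_n\,2^{-c\Lambda(k)}\,2^{-c|v(k)|}.$$

Fix $i\in\mathcal S$. Parametrize $k$ by $k_i$ and the integers
$$l_j=k_j-\lfloor\alpha_ik_i/\alpha_j\rfloor\quad(j\in\mathcal S\setminus\{i\}),\qquad l_j=k_j\quad(j\notin\mathcal S).$$
For $j\in\mathcal S$,
$$|\alpha_jk_j-\alpha_ik_i|\le(\|k\|_\alpha-\alpha_jk_j)+(\|k\|_\alpha-\alpha_ik_i)\lesssim\Lambda(k).$$
If $b_j<\theta$, then $k_j\lesssim\Lambda(k)$ directly. Hence, for some $c'>0$,
$$2^{-c\Lambda(k)}\lesssim\prod_{j\ne i:\ b_j\ne\theta}2^{-c'|l_j|}.$$

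With the $l_j$ fixed, increasing $k_i$ by one decreases no coordinate of $k$, so it increases $v(k)$ by at least one. Therefore $\sum_{k_i}2^{-c|v(k)|}\lesssim1$. The sums over the $l_j$ with $b_j\ne\theta$ are geometric. Each of the other $\nu$ indices takes $O(\log n)$ values. The total is $O(\zeta_n(\log n)^\nu)$.

Inequality (4) transfers the bound to $\widetilde F^*$, and the last assertion follows from Theorem 5.2. ∎
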